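\documentclass[onecolumn,pre]{revtex4}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\err}{\mathfrak{e}}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Index fluctuations of sparse random graphs at zero energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the index of a sparse random graph at zero energy, that is, the number of negative eigenvalues of its $N\times N$ adjacency matrix, with zero modes counted with weight one half. For Erd\H{o}s--R\'enyi graphs of any fixed mean degree $c>e$, we prove that the index, centered at $N/2$ and divided by $\sqrt{\ln N}$, converges in distribution to a Gaussian of variance $1/\pi^2$. This is the law of the Gaussian orthogonal ensemble. For $c<e$, known results on leaf removal imply that the fluctuations stay bounded. The point $c=e$ is not treated. We prove the Gaussian law more generally for unweighted graphs with prescribed degrees, when the degrees are at least two, have bounded moments, and satisfy an explicit condition that excludes an extensive kernel. The proof builds the graph one edge at a time, with the unpaired half-edges attached to random absorbing leads.
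\end{abstract}

\maketitle

\section{Introduction}

Counting the negative eigenvalues of a large random symmetric matrix is one of the simplest ways to see that its spectrum is rigid. For $N$ independent levels this number, called the index, would fluctuate on the scale $\sqrt N$. In the Gaussian orthogonal ensemble (GOE) it is instead asymptotically Gaussian with variance $\pi^{-2}\ln N$. This law has been derived with replicas \cite{Cavagna} and with the Coulomb gas \cite{Majumdar}, and it is a theorem for the GOE and for Wigner matrices \cite{ORourke,BM}.

Metz and Stariolo \cite{MS} studied the number of eigenvalues below a threshold $\lambda$ for sparse random graphs. For Erd\H{o}s--R\'enyi (ER) graphs and $\lambda\neq0$, their replica calculation gives a variance of order $N$ with a model-dependent coefficient, in line with the central limit theorems for smooth test functions \cite{ST,BGM}. At $\lambda=0$ their leading term vanishes for every degree distribution. They predicted that the logarithmic scale returns at this threshold, and supported the prediction by simulations at mean degree $c=3$.

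The local limit of the graph cannot decide this question, because it is a tree and has a symmetric spectrum. One has to control eigenvalues down to the level spacing, in a model whose random degrees produce fluctuations of order $\sqrt N$ in smooth spectral statistics. For ER graphs of fixed mean degree, the density of zero modes was computed in \cite{BLS}, and the exact rank for $c\ne e$ in \cite{GKSS}. Extended states at zero appear in the limiting spectrum at $c=e$ \cite{CS}. These results do not say how the nonzero eigenvalues divide between the two signs. Rigidity up to factors $N^{o(1)}$, bulk universality and a mesoscopic central limit theorem are known for random regular graphs \cite{HMY,HHW,Lee}, where the Green function of the limiting tree is deterministic. Local statistics are also understood for ER graphs of growing degree, see for instance \cite{HK}. We are not aware of an earlier logarithmic limit law for an eigenvalue count of ER graphs of fixed mean degree.

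In this paper we obtain such a law. Let $n_+,n_-,n_0$ be the numbers of positive, negative and zero eigenvalues of the adjacency matrix $A$, and put
\begin{equation}
\cK_N=n_-+\tfrac12 n_0=\tfrac12(N-\sg A),\qquad \sg A=n_+-n_- .
\end{equation}
The weight $1/2$ is the one produced by the regularized determinant of \cite{MS}.

\begin{theorem}\label{thER}
Let $A$ be the adjacency matrix of $G(N,c/N)$, with $c>0$ fixed, and let $N\to\infty$.

(a) If $c>e$, then
\begin{equation}\label{clt}
\frac{\cK_N-N/2}{\sqrt{\ln N}}\ \xrightarrow{\ d\ }\ \mathcal N\Big(0,\frac1{\pi^2}\Big).
\end{equation}

(b) If $c<e$, then $N-2\cK_N$ converges in distribution to $\Pi_1-\Pi_3$. The $\Pi_j$ are independent Poisson variables with means $\sum z^\ell/(2\ell)$, summed over $\ell\ge3$ with $\ell\equiv j \pmod 4$, where $ze^z=c$.
\end{theorem}

The predicted scale of typical fluctuations is therefore correct above $e$, where the coefficient is exactly that of the GOE, and incorrect below $e$. Part (b) follows quickly from known results on leaf removal \cite{KS,AFP,GKSS}. Part (a) is the main result. We deduce it from Theorem~\ref{thCM}, which concerns graphs with prescribed degrees.

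Several ideas in the proof have earlier sources. Replacing edges by independent cavity fields is the interpolation of Franz and Leone \cite{FL}. Boundary weights that imitate a tree, and resampling around a vertex, are central to the local law for regular graphs \cite{BHY}. The Hankel transform has long been used for sparse matrices \cite{MF,KSV}. The phase of the determinant will be a sum of increments with variance of order $1/k$, as it is for Haar unitary matrices \cite{BHNY}.

Section~\ref{setting} expresses the index as a phase and introduces graphs with leads. Section~\ref{model} defines the ensemble and studies its cavity equation. The resolvent estimates are proved in section~\ref{cavity}, and the characteristic function is computed in section~\ref{char}. We return to ER graphs in section~\ref{stat} and close with some remarks.

\section{The general setting}\label{setting}

On the convex set of matrices with positive definite Hermitian part, let $F(B)=\im\ln\det B$ be the continuous branch that vanishes on positive matrices. Then
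\begin{equation}\label{phase}
\lim_{\eta\to0^+}F(\eta+iA)=\frac\pi2\,\sg A .
\end{equation}
The phase is additive under Schur complementation, and $|F|<j\pi/2$ for a $j\times j$ matrix. Hence a change of $B$ inside a $j\times j$ principal block changes $F$ by at most $j\pi$.

Give each vertex a set of half-edges. An \emph{open graph} $\omega$ consists of a set of $k$ half-edges, called \emph{leads}, a value $\rho_a>0$ for each lead $a$, and a pairing of the other half-edges. Let $A$ be the adjacency matrix of the pairing, a loop counting twice, and let $e_a$ be the basis vector of the vertex carrying $a$. For $\eta>0$ set
\[
B=\eta+\sum_a\rho_ae_ae_a^T+iA,\qquad F(\omega)=F(B),\qquad G_{ab}=e_a^TB^{-1}e_b,\qquad W_{ab}=\sqrt{\rho_a\rho_b}\,G_{ab}.
\]
The \emph{cavity field} $r_a$ is the value of $G_{aa}$ when $\rho_a$ is replaced by zero. Thus $\re r_a>0$ and $G_{aa}=r_a/(1+\rho_ar_a)$.

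The $k\times k$ matrix $W$ is symmetric. The identity $B^{-1}+(B^{-1})^*=(B^{-1})^*(B+B^*)B^{-1}$ gives $W+W^*\ge2W^*W$. Together with its diagonal entries, this yields
\begin{equation}\label{ward}
\|W\|\le1,\qquad \sum_{b\ne a}|W_{ab}|^2=\frac{\rho_a\re r_a}{|1+\rho_ar_a|^2}-\eta\rho_a\|B^{-1}e_a\|^2 .
\end{equation}
The last term lies in $[0,1]$ and tends to zero with $\eta$. Indeed, at $\eta=0$ the kernels of $B$ and $B^*$ coincide and are orthogonal to $e_a$.

Now set the values of several leads to zero, and let $Z$ be the block of the new resolvent indexed by these leads. Rearranging $Z=(1-G\rho)^{-1}G$ gives
\begin{equation}\label{Z}
Z=\diag(r_a)+(1-u\sigma)^{-1}u,\qquad \sigma=\diag(\sigma_a),\quad \sigma_a=\frac{\rho_a}{1+\rho_ar_a},
\end{equation}
where $u_{aa}=0$ and $u_{ab}=(1+\rho_ar_a)(1+\rho_br_b)G_{ab}$ for $a\neq b$.

\section{Random graphs with a prescribed degree distribution}\label{model}

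Consider degree sequences $d_1,\dots,d_N\ge2$ with even sum $M$. We assume that their empirical laws converge to a law $(p_d)$, and that $N^{-1}\sum_vd_v^{\,j}$ is bounded for each $j$. Define
\[
\varphi(x)=\sum_dp_dx^d,\qquad Q(x)=\frac{\varphi'(x)}{\varphi'(1)}=\sum_{n\ge1}Q_nx^n,\qquad q=Q'(0),\qquad \bar n=Q'(1),
\]
and $H(a)=\varphi(1-Q(1-a))+\varphi(1-a)+a\varphi'(1-a)-1$. Our last assumption is
\begin{equation}\label{hyp}
q\bar n<1,\qquad H(a)<0\quad\text{for }0<a<1 .
\end{equation}
The limiting density of zero modes is $\max H$ \cite{BLS}. Moreover,
\begin{equation}\label{Hprime}
H(0)=H(1)=0,\qquad H'(a)=\varphi''(1-a)\,[\Gamma(a)-a],\qquad \Gamma(a)=Q(1-Q(1-a)),
\end{equation}
and $\Gamma'(0)=\Gamma'(1)=q\bar n$. So (\ref{hyp}) is a strict form of the absence of an extensive kernel.

\begin{theorem}\label{thCM}
Under these assumptions, (\ref{clt}) holds both for the configuration model and for the uniform simple graph with degrees $d_1,\dots,d_N$.
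\end{theorem}

Until the end of section~\ref{char}, $\varphi,Q,q,\bar n$ refer to the empirical degree law, and constants are uniform in large $N$. By (\ref{Hprime}) and convergence of moments, the empirical law also has $H<0$ on $(0,1/2]$, and its $q\bar n$ stays bounded away from one.

\subsection{The cavity equation}

We begin with some elementary inequalities. For $L\ge2$ and $R>1$ put $U_\pm(r)=\min(1,|r|^{\pm1}/R)^L$. Let $r_1,\dots,r_n$ lie in the right half-plane, all but at most one with $|\arg r_j|\le\pi/4$, and let $r=1/\sum r_j$. For $\tau>0$ and a constant $C=C(L,\tau)$,
\begin{equation}\label{tails}
\begin{split}
U_-(r)&\le(1+\tau)\sum_jU_+(r_j)+Cn^L\sum_{j\ne l}\min\{U_+(r_j),U_+(r_l)\},\\
U_+(r)&=U_-(r_1)\ \text{ if }n=1,\qquad U_+(r)\le C\min\{U_-(r_1),U_-(r_2)\}\ \text{ if }n\ge2 .
\end{split}
\end{equation}
For the first line, bound $|\sum r_j|$ by the largest modulus plus $n$ times the second largest. For the second, use $|\sum r_j|\ge\cos(3\pi/8)\sum|r_j|$. The minima are controlled by
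\begin{equation}\label{mins}
\min\{U_\pm(r),U_\pm(r')\}\le(T/R)^L+U_\pm(r)\,1\{|r'|^{\pm1}>T\}.
\end{equation}

\begin{lemma}\label{lmu}
For large $N$ there is a law $\mu$ on $(0,\infty)$ with the following property. If $n$ has law $(Q_n)$ and the $x_j$ are independent with law $\mu$, then
\begin{equation}\label{rde}
x_0=\frac1{x_1+\dots+x_n}
\end{equation}
has law $\mu$. Every positive and negative moment of $\mu$ is bounded uniformly in $N$.
\end{lemma}

\begin{proof}
Add $\eta>0$ to the denominator. The equation then has a solution, by Schauder's theorem on $[0,1/\eta]$. For any solution on $(0,\infty)$ with $\eta\ge0$, take a random degree $d$ and independent samples $x_1,\dots,x_d$, and put $x_i^*=1/(\eta+\sum_{j\ne i}x_j)$. The weights $\pi_i=x_i/(\eta+\sum_jx_j)$ equal $x_ix_i^*/(1+x_ix_i^*)$. After size-biasing, $(x_i,x_i^*)$ is an independent pair with the same marginals. Therefore
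\[
\E\sum_i\pi_i1\{x_i>T,\ x_i^*<1/T\}=\E\sum_i\pi_i1\{x_i<1/T,\ x_i^*>T\}\le\mathbb P(\text{all }x_i<1/T).
\]
If two of the $x_i$ exceed $T^2$, the sum on the left is at least $1-(\eta+dT)/T^2$.

Let a weak limit of such solutions on $[0,\infty]$ have masses $a$ at $\infty$ and $b$ at $0$, with $\eta\to0$. Equation (\ref{rde}) gives $b=1-Q(1-a)$ and $a=Q(b)\le b$, so $a\le1/2$. Passing to the limit in the inequality and then letting $T\to\infty$ gives $1-\varphi(1-a)-a\varphi'(1-a)\le\varphi(b)$, which is $H(a)\ge0$. Hence $a=b=0$. At fixed $N$ this proves existence. With $\eta=0$ and $N\to\infty$ it proves tightness in $(0,\infty)$.

By tightness, (\ref{tails}) and (\ref{mins}) with $T$ large give, for any $\tau>0$,
\[
\mu(U_-)\le(\bar n+\tau)\mu(U_+)+CR^{-L},\qquad \mu(U_+)\le(q+\tau)\mu(U_-)+CR^{-L}.
\]
Since $q\bar n<1$, we get $R^L\mu(U_\pm)\le C$. Now let $R\to\infty$.
\end{proof}

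From now on the letters $\rho,\rho',\rho_j$ under an expectation denote independent samples of $\mu$.

\subsection{Linear stability}

Let $y(s)=\E e^{-s\rho}$ and $m(s)=Q'(y(s))$, so that $m$ decreases from $\bar n$ to $q$. On $(0,\infty)$ we use the spaces $\cH=L^2(ds/s)$ and $\cH_1=L^2(ds)$. The rules
\[
\cI\,(e^{-sr}-e^{-s})=e^{-s/r}-e^{-s},\qquad \cI_1e^{-sr}=r^{-1}e^{-s/r}\qquad(\re r>0)
\]
preserve inner products, and so define real self-adjoint unitary operators on $\cH$ and $\cH_1$. They are Hankel transforms. In particular, $\cI$ has kernel $-\sqrt{ss'}J_1(2\sqrt{ss'})=O(ss')$, so its compression to any interval $(0,T]$ is Hilbert--Schmidt.

Define the transfer operators
\[
(\cP_\beta\psi)(x)=\sum_nnQ_n\,\E\big[x_0^\beta\psi(x_0)\big],\qquad x_0=\frac1{x+\rho_1+\dots+\rho_{n-1}} .
\]
Write $\check g(x)=\int g(s)e^{-sx}ds$. The definition of $\cI_1$ and the $r$-derivative of the definition of $\cI$ give
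\begin{equation}\label{PI}
\cP_1\check g=(m\,\cI_1g)^{\vee}\quad(g\in\cH_1),\qquad \cP_2\check g=-(m\,\cI g)^{\vee}\quad(g\in\cH).
\end{equation}
The function $f_0=-sy'$ satisfies $(\cI+m)f_0=0$, because $\E e^{-s/\rho}=Q(y)$. Also $\langle f_0,g\rangle=\mu(x\check g)$.

\begin{lemma}\label{lstab}
The following operators have inverses bounded uniformly in $N$: $\cI-\lambda m$ on $\cH$, uniformly in $0\le\lambda\le1$; $\cI+m$ on the orthogonal complement of $f_0$; and $\cI_1+im$ on $\cH_1$.
\end{lemma}

\begin{proof}
If $g=(\cI_1\pm im)f$, then $\langle f,mf\rangle\le\|f\|\|g\|$. Hence $\|f\|\le\|g\|+(\bar n\|f\|\|g\|)^{1/2}$, which settles the last case.

The other operators are self-adjoint. If the claim fails, there are real unit vectors $f_N$ with $(\cI-\lambda_Nm)f_N\to0$, where $\lambda_N\in[0,1]$, or else $\lambda_N=-1$ and $f_N\perp f_0$. Along a subsequence, $\lambda_N$, $\mu$ and $f_0$ converge, $m$ converges uniformly, and $f_N\rightharpoonup f$.

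Suppose first that $f=0$. Choose $q'>q$ with $q'\bar n<1$, and $T$ with $m\le q'$ beyond $T$. Let $X$ and $Y$ be the squared norms of $f_N$ on $(0,T]$ and on $(T,\infty)$. From $f_N=\lambda_N\cI mf_N+o(1)$ and compactness of the compression, $X\le q'^2Y+o(1)$. Unitarity gives $X+Y\le\bar n^2X+q'^2Y+o(1)$. These inequalities force $X,Y\to0$, which is impossible.

Thus $\cI f=\lambda mf$ has a nonzero solution for the limiting data. By (\ref{PI}), $\psi=(\cI f)^\vee$ satisfies $\psi=-\lambda\cP_2\psi$. The functions $h_l(x)=x^{l+1}\psi^{(l)}(x)$ are bounded, by Cauchy--Schwarz. In the notation of (\ref{rde}), put $\pi_j=x_jx_0$, so that $\sum_j\pi_j=1$. Multiplying the equation by $x\sgn h_0(x)$ and integrating gives
\[
\E|h_0(x_0)|=-\lambda\,\E\Big[h_0(x_0)\sum_j\pi_j\sgn h_0(x_j)\Big].
\]
Assume that $h_0$ does not vanish $\mu$-almost everywhere. Then $|\lambda|=1$, and $\sgn h_0(x_j)=-\lambda\sgn h_0(x_0)$ for all $j$ whenever $h_0(x_0)\ne0$. Put $a_\pm=\mu(\pm h_0>0)$, and recall that $Q(a)<a$ on $(0,1)$. For $\lambda=1$ we get $a_\pm\le Q(a_\mp)$, so $a_+=a_-=0$, a contradiction. For $\lambda=-1$ we get $a_\pm\le Q(a_\pm)$, so $h_0$ has a constant strict sign and $\mu(h_0)\neq0$.

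Next we show that $h_0=0$ on the support of $\mu$ implies $\psi=0$. Suppose that $h_0,\dots,h_{l-1}$ vanish there. Differentiating the equation $l$ times gives, on the support,
\[
|h_l(x)|\le\sum_nnQ_n\E[(xx_0)^{l+1}|h_l(x_0)|].
\]
Integrate against $\mu$. Since $\sum_j\pi_j^{l+1}<1$ for $n\ge2$, the terms with $n\geq 2$ must vanish. What remains is $|h_l(x)|\le q|h_l(1/x)|$. If $q>0$, the support is invariant under inversion. In either case $h_l=0$ on the support. By induction and analyticity, $\psi=0$.

The kernel is therefore trivial for $\lambda\in[0,1]$. For $\lambda=-1$ the functional $\mu(h_0)$ is injective on it, so it is spanned by $f_0$. Both conclusions contradict the existence of $f$.
\end{proof}

\section{The cavity approach}\label{cavity}

For even $k\le M$, let $\omega$ be the following random open graph. The leads are a uniform set of $k$ half-edges, their values are independent with law $\mu$, and the other half-edges are paired uniformly. Put $\kappa=k/M$. We fix $\eta=\eta_N\le1/M$ so small that the last term of (\ref{ward}) has mean at most $1/M$ for a uniform lead and every $k$, and that $F$ is within one of the limit (\ref{phase}) when $k=0$.

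Let $L$ be a large integer and $R=k^{1/L}$, and assume that $k$ exceeds a large constant $k_0$. The letters $\alpha>0$ and $C$ denote constants that may change from line to line. Constants in exponents never depend on $L$, while multiplicative constants may. We write $X\prec Y$, or $X=O_\prec(Y)$, for $|X|\le CR^CY$. The integer $L$ is chosen last, so that $R^Ck^{-\alpha}$ is always a negative power of $k$.

A lead has \emph{type} $(n,\ell)$ if its vertex carries $n$ other half-edges, of which $\ell$ are paired. The following statements fail with probability smaller than any power of $1/k$:
\begin{enumerate}
\item[(i)] every lead has $n\le R$ and $\rho_a^{\pm1}\le R$;
\item[(ii)] the average over the leads of a fixed power of $n$ or of $\rho_a^{\pm1}$ is at most $C$;
\item[(iii)] each type with $n\le R$ has frequency $Q_n\binom n\ell(1-\kappa)^\ell\kappa^{n-\ell}+O_\prec(k^{-1/2})$.
\end{enumerate}
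Statements (i) and (ii) follow from the moment bounds and Rosenthal's inequality, which also holds without replacement. Statement (iii) is the bounded difference inequality for a random subset. All integrands below have moments polynomial in $k$. We therefore assume (i)--(iii) without further comment, also for freshly sampled lead values.

\subsection{Control parameters}

Write $\theta=\arg r$. Call $r$ \emph{tame} if $|r|^{\pm1}\le R$ and $|\theta|\le\pi/4$, and \emph{wild} otherwise. Let $\hat r=\exp(\zeta(r)\ln r)$, where $\zeta$ is a product of piecewise linear cutoffs in $|\ln|r||$ and $|\theta|$. We take $\zeta=1$ on the tame set, and $\zeta=0$ unless $|r|^{\pm1}\le2R$ and $|\theta|\le\pi/3$. Let $\nu$ and $\hat\nu$ be the empirical laws of $r_a$ and $\hat r_a$ over the leads. Define
\[
\delta(s)=\hat\nu(e^{-sr})-y(s),\qquad \Theta(r)=\E\Big[\frac{1+\rho|r|}{|1+\rho r|}-1\Big],\qquad V=U_++U_-+\Theta .
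\]
Then $\cI\delta=\hat\nu(e^{-s/r})-Q(y)$. Since $\Theta(r)\asymp\theta^2\min(|r|,1/|r|)$, we have $\theta^2+1\{r\text{ wild}\}\prec V(r)$. With norms taken in $\cH$, put
\[
\Xi=\|\delta\|^2+\nu(V),\qquad \Delta=\|\im\delta\|+\nu(V)+1/k,\qquad \chi=\min\{1,(2-k^{1/10}\Xi)_+\}^2 .
\]

A \emph{local change} adds, removes or alters $O_\prec(1)$ leads and edges, and may delete a vertex. On the unaltered leads it changes $W$ by a matrix of rank $O_\prec(1)$ and norm at most two. Hence the changes of the $W_{aa}$ have absolute sum $O_\prec(1)$. The same holds for the changes of the $r_a$ in the chordal metric of the Riemann sphere. It follows that $\nu(\psi)$ changes by $O_\prec(1/k)$ whenever $\psi$ is bounded and chordally Lipschitz with constants $O_\prec(1)$. This covers $\nu(V)$, $\delta$ and $\Xi$. Replacing $k$ by $k-2$ in the definitions has an effect of the same size.

Under such a change $\sqrt\chi$ moves by $O_\prec(k^{-9/10})$, and only if $\Xi\ge k^{-1/10}/2$. Using $2\sqrt\chi\le k^{1/2}\chi+k^{-1/2}$, we find that the new value $\chi'$ satisfies
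\begin{equation}\label{cut}
|\chi'-\chi|\le Ck^{-1/4}(\chi\,\Xi+1/k).
\end{equation}

\begin{lemma}\label{ltest}
(a) If $\psi$ is holomorphic and bounded by one on $|\arg x|<4\pi/5$, then $\hat\nu(\theta\,\psi(|r|))\prec\Delta$.

(b) Let $\psi$ be holomorphic on $|\arg x|<\pi/4$ with $|\psi|\le(|x|+1/|x|)^j$, where $j$ does not depend on $L$. If $\Xi\le3k^{-1/10}$, then $\hat\nu(\psi(|r|))=\mu(\psi)+O(k^{-\alpha})$.
\end{lemma}

\begin{proof}
A function that is holomorphic and $O(1/|x|)$ on $|\arg x|\le3\pi/4$ equals $\check g$ for a bounded $g$. This follows by Laplace inversion along the two boundary rays, joined by an arc of radius $1/s$. Also $\delta(s)\prec\min(s,1/s)$, so $\int|\delta|\,ds/s\prec\|\delta\|+1/k$, and likewise for $\im\delta$.

For (a), write $\psi(x)/x=\check g(x)$. For $|\theta|\le\pi/3$, the difference between $s\theta|r|e^{-s|r|}$ and $-\im e^{-sr}$ is $O(\theta^2)$ in $L^1(ds/s)$. Integrate against $g\,ds/s$ and against $\hat\nu$.

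For (b), put $T=k^{\alpha_1}$ with $\alpha_1$ small. Multiplying $\psi$ by $(1+x/T)^{-j}(1+1/(Tx))^{-j}$ changes both sides by $O_\prec(1/T)$ and makes it $O(T^j)$. A function bounded by one on a strip of half-width $b$ can be approximated on the real axis, within $O(e^{-b\tau})$, by an entire function of exponential type $\tau$ \cite{Akhiezer}. Applying this in the variable $\ln x$, we obtain $\psi_1$ within $O(1/T)$ on $(0,\infty)$ and bounded by $CT^C$ on $|\arg x|<\pi$. Writing $\psi_1'=\check g$ gives $(\hat\nu-\mu)(\psi_1)\prec T^C(\|\delta\|+1/k)$. Finally, $\psi_1(r)-\psi_1(|r|)=O(T^C|\theta|)$.
\end{proof}

We also use \emph{separation of variables}. Consider a function of a fixed number of the parameters $\ln\rho,\ln|r|,\theta$, whose derivatives of each fixed order are $O_\prec(1)$ near their allowed ranges. After a smooth cutoff it has a Fourier series whose coefficients are dominated by a sequence of sum $O_\prec(1)$. Each term is a product of unimodular functions of the separate parameters, so $\|W\|\le1$ can be applied term by term.

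\subsection{Removing a vertex}

Choose a uniform lead $a$, with vertex $v$ and type $(n,\ell)$. The probability of a loop at $v$ is $O(1/M)$, which fits in all the errors below. Otherwise delete $v$, and turn the $\ell$ half-edges that were paired with it into leads with fresh values. Label them $1,\dots,\ell$. Call the resulting open graph $\omega^\circ$, and mark its quantities with a circle. This is a local change.

Given $\omega^\circ$ and the set of leads at $v$, the tuple $(1,\dots,\ell)$ is uniform among tuples of distinct leads of $\omega^\circ$. We may sample it with replacement, at a cost $O_\prec(1/k)$ in total variation. Define the \emph{inputs} $r_1,\dots,r_n$ to be the fields $r_1^\circ,\dots,r_\ell^\circ$, followed by the values of the other leads at $v$. They are then conditionally independent, with laws $\nu^\circ$ and $\mu$. Schur's formula reads
\begin{equation}\label{schur}
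\frac1{r_a}=\eta+\sum_{j>\ell}r_j+\sum_{j,l\le\ell}Z_{jl},
\end{equation}
with $Z$ given by (\ref{Z}) in $\omega^\circ$. By (\ref{ward}), $\xi=\eta+\max_{j\ne l}|W^\circ_{jl}|$ has conditional second moment $O_\prec(1/k)$.

If at most one input is wild, then
\begin{equation}\label{chord}
\text{the chordal distance from $r_a$ to $1/\textstyle\sum_jr_j$ is }O_\prec(\xi).
\end{equation}
To see this, we may assume that $\xi\le R^{-C}$ and that only $r_1$ can be wild. Removing the leads $2,\dots,\ell$ by a Neumann series leaves the block $\diag(G^\circ_{11},r_2,\dots,r_\ell)+O_\prec(\xi)$. Removing lead $1$ by the rank-one formula then gives
\[
\frac1{r_a}=\frac{(1+\rho_1r_1)^{-1}\sum_jr_j+O_\prec(\xi)}{(1+\rho_1r_1)^{-1}+O_\prec(\xi)} .
\]
One of the two main terms has modulus at least $R^{-C}$, which proves (\ref{chord}).

\subsection{Diagonal elements}

The next estimate says that the cavity fields are nearly real. The imaginary part of $\delta$ is smaller than the sampling error $k^{-1/2}$, and this gain will remove the drift of the phase.

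\begin{proposition}\label{pdiag}
We have $\E\chi\,\Xi\prec1/k$ and $\E\chi\Delta^2=O(k^{-1-\alpha})$.
\end{proposition}

\begin{proof}
Put $\err=1/k+k^{-\alpha}\E\chi\,\Xi$. Each step follows the same route. We write an average over the leads as an expectation over $a$, replace $\chi$ by $\chi^\circ$, and average over the inputs. We then return from $\omega^\circ$ to $\omega$ and average over the type, using (ii) and (iii). By (\ref{cut}), the two replacements cost $O_\prec(\err)$. So does the event of two wild inputs, whose conditional probability is $O_\prec(\nu^\circ(V)^2)$.

\emph{Step 1: moduli.} The functions $\sqrt{U_\pm}$ are chordally Lipschitz with constant $O_\prec(1)$. Thus (\ref{chord}) gives $U_\pm(r_a)\le(1+\tau)U_\pm(1/\sum r_j)+O_\prec(\xi^2)$ for fixed $\tau>0$. Apply (\ref{tails}) and (\ref{mins}). When $\chi^\circ>0$, Lemma~\ref{ltest}(b) gives $\nu^\circ(|r|^{\pm1}>T)\le C/T+Ck^{-\alpha}$. Also $\mu(U_\pm)=O(1/k)$. Taking $T$ to be a large constant, we get, for any fixed $\tau$,
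\[
\E\chi\nu(U_-)\le(\bar n+\tau)\E\chi\nu(U_+)+O_\prec(\err),\qquad \E\chi\nu(U_+)\le(q+\tau)\E\chi\nu(U_-)+O_\prec(\err).
\]
Since $q\bar n<1$, it follows that $\E\chi\nu(U_\pm)\prec\err$.

\emph{Step 2: Laplace transform.} For tame inputs and $\xi\le R^{-C}$, equations (\ref{Z}) and (\ref{schur}) give $1/r_a=\sum r_j+\sum_{j\ne l}u^\circ_{jl}+O_\prec(\xi^2+\eta)$. Expand $e^{-s/r_a}$ to first order in $u^\circ$. The average of $s\,u^\circ_{jl}e^{-sr_j}e^{-sr_l}$ over pairs of tame leads is $O_\prec(1/k)$ in $\cH$, because it is a bilinear form in the off-diagonal part of $W^\circ$. Denoting the conditional expectation by $\E^\circ$, we obtain in $\cH$
\begin{equation}\label{lap}
\E^\circ e^{-s/\hat r_a}-(y+\delta^\circ)^\ell y^{n-\ell}=O_\prec\big(1/k+\nu^\circ(V)+\E^\circ V(r_a)\big).
\end{equation}
Let $\lambda=1-\kappa$. By (iii), the average of $(y+\delta)^\ell y^{n-\ell}$ over the types is $Q(y+\lambda\delta)+O_\prec(k^{-1/2})$.

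Put $D=(\cI-\lambda m)\delta$, so that $\|D\|\asymp\|\delta\|$ by Lemma~\ref{lstab}. Take the inner product of $e^{-s/\hat r_a}-e^{-s}$ with $\chi D$ and follow the route above, replacing $D$ by $D^\circ$ together with $\chi$. The result is
\[
\E\chi\|D\|^2=\E\chi\big\langle D,\,Q(y+\lambda\delta)-Q(y)-\lambda m\delta\big\rangle+O_\prec\big(\err+\E\chi\|D\|(k^{-1/2}+\nu(V))\big).
\]
The second entry of the inner product is pointwise $O(|\delta|^2)$. Since $s\delta'(s)$ is bounded, $\sup|\delta|\le C\|\delta\|^{2/3}=O(k^{-\alpha})$ when $\chi>0$. Hence $\E\chi\|\delta\|^2\prec\err$, and so $\E\chi\Delta^2\prec\err$.

\emph{Step 3: angles.} Let $\Theta_n(r)=\E\,\Theta(1/(r+\rho_1+\dots+\rho_{n-1}))$. We claim that
\begin{equation}\label{gap}
\sum_nnQ_n\Theta_n(r)\le\Theta(r)-\frac{(\im r)^2}{C(1+|r|)^4}.
\end{equation}
Set $X=\rho_1+\dots+\rho_n$ and $g(x)=x+|r+X-x|-|r+X|$. By symmetry and by (\ref{rde}),
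\[
n\Theta_n(r)=\E\frac{\sum_ig(\rho_i)}{|r+X|},\qquad \Theta(r)=\sum_nQ_n\E\frac{g(X)}{|r+X|}.
\]
Now $g(0)=0$ and $g''\ge(\im r)^2|r+X|^{-3}$ on $[0,X]$. Therefore $g(X)-\sum_i g(\rho_i)\ge(\im r)^2|r+X|^{-3}\sum_{i<j}\rho_i\rho_j$. As $q<1$, this proves (\ref{gap}). The term subtracted there is at least $C^{-1}R^{-C}(\Theta-U_+-U_-)$.

For $|r|^{\pm1}\le2R$, the function $\sqrt\Theta$ is Lipschitz with constant $O_\prec(1)$. So for $0<\tau<1$, (\ref{chord}) gives
\[
\Theta(r_a)\le(1+\tau)\Psi+O_\prec(\xi^2/\tau)+U_+(r_a)+U_-(r_a),\qquad \Psi=\Theta\Big(1/\sum r_j\Big).
\]
At fixed moduli, $\Psi$ has bounded derivatives in the angles and vanishes to second order at zero. Let $\Psi_j$ be its value when every $r_l$ with $l\ne j$ is replaced by $|\hat r_l|$. For tame inputs, Taylor's formula gives
\[
\Psi=\sum_j\Psi_j+\sum_{j<l}\theta_j\theta_l|r_jr_l|\ \E\frac{\rho}{S(S+\rho)^2}+O_\prec\Big(\sum_{j\ne l}V(r_j)|\theta_l|\Big),\qquad S=\sum_j|r_j| .
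\]
With one wild input the same formula holds without the second sum.

We average the three terms in turn. The last costs $O_\prec(\err)$. The second is $O_\prec(\nu(V)^{1/2}\Delta)$, by Lemma~\ref{ltest}(a) in the variable $r_l$. In the first, only $j\le\ell$ contributes. As a function of the sum $x$ of the other moduli, $\Psi_j$ extends holomorphically to $|\arg x|<\pi/4$, through $|r+x|=\sqrt{r+x}\sqrt{\bar r+x}$. The extension is smooth and even in $\theta_j$ and vanishes at zero, so it is $O(\theta_j^2)$. Lemma~\ref{ltest}(b) then shows that the average of $\Psi_j$ is $\nu^\circ(\Theta_n)+O(k^{-\alpha}\nu^\circ(V))$.

Use $\ell\le n$ and (\ref{gap}), and take $\tau$ to be a small multiple of $R^{-C}$. With Step 1, this gives
\[
\E\chi\nu(\Theta)\prec\err+(\E\chi\,\Xi)^{1/2}(\E\chi\Delta^2)^{1/2}.
\]
Steps 1--3 now give $\E\chi\,\Xi\prec\err$, and hence $\E\chi\,\Xi\prec1/k$.

\emph{Step 4: imaginary part.} Repeat Step 2 with imaginary parts, testing against $\chi\im D$. The operators are real, so $\|\im D\|\asymp\|\im\delta\|$. Every error now gains a power of $k$:
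\begin{itemize}
\item The changes of $\chi$ cost $O_\prec(k^{-5/4})$, by (\ref{cut}) and the bound just proved.
\item The changes $O_\prec(1/k)$ of $D$ and $\delta$ are multiplied by $O_\prec(|\theta_a|)$ or $O_\prec(\|\im\delta\|)$, whose averages are $O(k^{-\alpha})$ when $\chi>0$.
\item The error in (\ref{lap}) and the probability of a loop are multiplied by $\|\im D\|=O(k^{-\alpha})$.
\item The type frequencies contribute $O_\prec(k^{-1/2}\|\im\delta\|^2)$, and the nonlinear term has imaginary part $O(|\delta||\im\delta|)$.
\end{itemize}
Thus $\E\chi\|\im\delta\|^2=O(k^{-1-\alpha})$. The same bound holds for $\E\chi\nu(V)^2$.
\end{proof}

\subsection{Off-diagonal elements}

In this subsection $\approx$ means equality up to $O((\kappa+1/k)^\alpha)$. Factors $R^C$ are harmless in front of $k^{-\alpha}$, but must be avoided in front of $\kappa^\alpha$. Put
\[
x_a=|\hat r_a|,\qquad \Lambda_a=\rho_a+\rho_a^{-1}+x_a+x_a^{-1},\qquad \gamma_a=\frac{1+\rho_ax_a}{\sqrt{\rho_a}},\qquad f_{ab}=\gamma_aW_{ab}1\{a\ne b\},\qquad \tilde u_{ab}=f_{ab}\gamma_b .
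\]
By (ii) and Lemma~\ref{ltest}(b), the average of $\Lambda_a^C$ is bounded by a constant when $\chi>0$. Let $w(x)=\E[\rho x/(1+\rho x)^2]$, and let $Y=\chi e^{itF}$ with $|t|\le1$.

An \emph{$\cH$-kernel} is a function $\psi=\check g(x_a)$, where $g\in\cH$ is a $C^1$ function of $(\rho_a,x_b,\rho_b)$. We require the norms of $g$ and of its derivatives to be at most $C(\rho_a+\rho_a^{-1}+\Lambda_b)^C$. An \emph{$\cH_1$-kernel} is defined in the same way, but may not depend on $\rho_a$. We write $\bar\psi$ for the $\mu$-average over $\rho_a$, and let $\cP_\beta$ act on the variable $x_a$.

\begin{proposition}\label{poff}
For a uniform lead $a$ and any $\cH$-kernel $\psi$,
\begin{gather}
\E\chi\sum_{b\ne a}|W_{ab}|^4\approx0,\label{four}\\
\E Y\sum_b\frac{\tilde u_{ab}}{1+x_ax_b}\approx0,\qquad \E Y\sum_b\tilde u_{ab}^2\,\psi\approx0,\qquad \E Y\sum_b\frac{|\tilde u_{ab}|^2}{(1+x_ax_b)^2}\approx\E Y.\label{three}
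\end{gather}
\end{proposition}

\begin{proof}
Let $(\mathsf h(f),\beta,\epsilon)$ be one of the four triples
\[
(f,1,-i),\qquad(f^2,2,-1),\qquad(|f|^2,2,1),\qquad(|f|^4,4,1).
\]
Let $\psi$ be an $\cH_1$-kernel if $\beta=1$, an $\cH$-kernel if $\beta=2$, and $w(x_a)/x_a^2$ if $\beta=4$. Put $X_a=\sum_b\mathsf h(f_{ab})\psi$ and $\cL(\psi)=\E YX_a$. We first prove the identity
\begin{equation}\label{transfer}
\cL(\psi)\approx\epsilon\,\cL(\cP_\beta\bar\psi).
\end{equation}
The case $\beta=4$ does not need Step 2 below. It is done first and yields (\ref{four}), which Step 2 then uses.

\emph{Step 1: the regular event.} The quantity $\E\chi|X_a|^{4/3}$ is bounded. For $\beta=1$, use $|X_a|\le\Lambda_a^C\|\sum_{b\ne a}W_{ab}g_b\|$, where $g_b\in\cH_1$ represents the kernel. For the other cases use $|X_a|\le\Lambda_a^C(\sum_b|W_{ab}|^2\Lambda_b^C)^{1/2}$. In both bounds the second factor has bounded mean square, since $\|W\|\le1$.

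We may therefore restrict to the following event, whose complement has $\chi$-weighted probability $\approx0$. There is no loop at $v$, $\ell=n$, $\xi\le k^{-1/4}$, $r_a$ is tame, and all inputs are tame with $|\theta_j|\le k^{-1/50}$.

Eliminating $v$ adds to $B^\circ$ the matrix $\Upsilon=\mathbf 1\mathbf 1^T/(\eta+\rho_a)-\diag(\rho_j)$, placed on the leads $1,\dots,n$. On that block,
\[
1+G^\circ\Upsilon=\diag(1+\rho_jr_j)^{-1}\,(1-u^\circ\sigma^\circ)\Big(1+\frac{Z\mathbf 1\mathbf 1^T}{\eta+\rho_a}\Big).
\]
Put $\Lambda_*=n+\Lambda_a+\sum_j\Lambda^\circ_j$. Each factor has an inverse of norm at most $\Lambda_*^C$. Its determinant has argument $O(k^{-\alpha})$, also when the two parts of $\Upsilon$ are switched on gradually. Hence $F-F^\circ=O(k^{-\alpha})$, so $Y$ and $Y^\circ$ are interchangeable. For leads $b,b'\ne a$ of $\omega$, the resolvent identity gives
\begin{equation}\label{rank}
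W_{bb'}-W^\circ_{bb'}=\sum_{j,l}W^\circ_{bj}T_{jl}W^\circ_{lb'},\qquad\|T\|\le\Lambda_*^C.
\end{equation}
Schur's formula also gives $(1+\rho_ar_a)G_{ab}=-ir_a\sum_j[(1-G^\circ\rho)^{-1}G^\circ_{\cdot\,b}]_j$. With $x_0=1/\sum_jx_j^\circ$, it follows that
\begin{equation}\label{row}
f_{ab}=-ix_0\sum_j(1+\varepsilon_j)f^\circ_{jb},\qquad x_a=x_0(1+\varepsilon_0),
\end{equation}
where the $\varepsilon_j$ are $O(k^{-\alpha})$ and do not depend on $b$.

\emph{Step 2: replacing $x_b$ by $x_b^\circ$.} By (\ref{rank}), $|x_b-x_b^\circ|\le(\Lambda_*\Lambda_b\Lambda_b^\circ)^C\sum_j|W^\circ_{jb}|^2$ if $r_b$ and $r_b^\circ$ are tame. By Cauchy--Schwarz, the cost of such $b$ is at most a constant times
\[
\Big(\E\chi\sum_b|W_{ab}|^2(\Lambda_*\Lambda_b\Lambda^\circ_b)^C\Big)^{1/2}\Big(\E\chi\,n\sum_{j}\sum_{b\ne j}|W^\circ_{jb}|^4\Big)^{1/2}.
\]
The first factor is bounded. For the powers of $\Lambda_b$ we average over $a$ in $\omega$. For those of $\Lambda_b^\circ$ we use (\ref{row}) and average over $j$ in $\omega^\circ$. The second factor is $\approx0$ by (\ref{four}), after returning to $\omega$ as in Step 4.

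If $r_b$ or $r_b^\circ$ is wild, there is an extra factor $R^C$. The same two averages show that these $b$ contribute $O(k^{-\alpha})$ to $\E\chi\sum_b|W_{ab}|^2$, so they are negligible too.

\emph{Step 3: averaging over the inputs.} We have replaced $X_a$ by $\epsilon\,x_0^\beta\sum_b\mathsf h(\sum_jf^\circ_{jb})\,\psi$, with $\psi$ evaluated at $(x_0,\rho_a,x_b^\circ,\rho_b)$. At a cost $O(k^{-\alpha})$, extend the sum to all leads of $\omega^\circ$, and drop the conditions on $\xi$, on $r_a$ and on the inputs. Averaging over $\rho_a$ turns $\psi$ into $\bar\psi$. Now expand $\mathsf h(\sum_j f^\circ_{jb})$.

Terms with two different inputs $j,l$ are negligible. For $\beta=4$ this follows from Cauchy--Schwarz, since $\sum_b|W^\circ_{jb}W^\circ_{lb}|^2$ has average $O(1/k)$. For $\beta=2$, separate the variables $x_j^\circ$ and $x_l^\circ$, uniformly in $b$. Each resulting term is at most $Ck^{-2}\sum_b|(W'g)_b(W'g')_b|\prec1/k$. Here $W'$ is the off-diagonal part of $W^\circ$, and $g,g'$ have entries $O_\prec(1)$.

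In a term with a single input $j$, Lemma~\ref{ltest}(b) replaces the other $x_l^\circ$, one at a time, by samples of $\mu$. What remains is $\epsilon\,n$ times the average of $\sum_b\mathsf h(f^\circ_{jb})\psi_n$ over all leads $j$ of $\omega^\circ$, where $\psi_n=\E[x_0^\beta\bar\psi(x_0)]$ is the $n$-th term in the definition of $\cP_\beta\bar\psi$.

\emph{Step 4: returning to $\omega$.} This average changes by $O(k^{-\alpha})$ in mean when $\omega^\circ$ is replaced by $\omega$. The changes of the $x_b$ have absolute sum $O_\prec(1)$ and cost $O_\prec(k^{-1/2})$, as do the leads not common to both graphs. For $\beta\ge2$, the change of $W$ has Hilbert--Schmidt norm $O_\prec(1)$ and costs the same.

For $\beta=1$, the average is $k^{-1}$ times a bilinear form in $W$, with $\cH_1$-valued vectors $g,g'$ whose entries are $O_\prec(1)$. It is always $O_\prec(1)$. On the regular event, (\ref{rank}) bounds its change by $O_\prec(k^{-1}\sum_{j,l}\|(W^\circ g')_j\|\|(W^\circ g)_l\|)$, which has mean $O_\prec(1/k)$.

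Finally, the average over the type gives $\sum_nnQ_n(1-\kappa)^n\psi_n$. By the moment bound of Step 1, dropping $(1-\kappa)^n$ costs $O(\kappa)$. This proves (\ref{transfer}).

\emph{Step 5: consequences.} Symmetry and (\ref{rde}) give $\sum_nnQ_n\E[xx_0w(x_0)]=w(x)$. So for $\psi=w(x)/x^2$,
\[
\psi-\cP_4\psi=x^{-2}\sum_nnQ_n\E[xx_0(1-xx_0)w(x_0)]\ge C^{-1}(x+1/x)^{-C}.
\]
At $t=0$, (\ref{transfer}) thus gives $\E\chi\Lambda_a^{-C}\sum_{b\ne a}|W_{ab}|^4\approx0$. Cauchy--Schwarz removes the weight and yields (\ref{four}).

For $\mathsf h=f$ and $\mathsf h=f^2$, equations (\ref{PI}) and (\ref{transfer}) show that $\cL\approx0$ on the ranges of $1+im\cI_1=(\cI_1+im)\cI_1$ and $1-m\cI=(\cI-m)\cI$, respectively. By Lemma~\ref{lstab} these operators have bounded inverses, and bounded operators preserve kernels. Since (\ref{transfer}) also gives $\cL(\psi)\approx\cL(\bar\psi)$, the first two relations in (\ref{three}) follow.

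For $\mathsf h=|f|^2$ the operator is $(\cI+m)\cI$. Thus $\cL(\psi)\approx0$ whenever $\mu(x\bar\psi)=0$ for every value of $(x_b,\rho_b)$. This condition holds for
\[
\psi=\gamma_b^2\Big[\frac1{(1+x_ax_b)^2}-\frac{w(x_b)}{x_b\,\mu(w)}\,\frac1{\gamma_a^2}\Big].
\]
In the second term, sum over $a$ first. By (\ref{ward}), $\gamma_b^2\sum_{a\ne b}|W_{ab}|^2$ equals $x_b$ up to an error of mean $O(k^{-\alpha})$. By Lemma~\ref{ltest}(b), the average of $w(x_b)/\mu(w)$ is $1+O(k^{-\alpha})$. This proves the last relation.
\end{proof}

\section{The characteristic function of the index}\label{char}

Let $\cG_k(t)=\E\chi e^{itF}$ for the open graph with $k$ leads.

\begin{proposition}\label{pstep}
For $|t|\le1$ and even $k$ with $k_0\le k\le M$,
\begin{equation}\label{step}
\cG_{k-2}(t)=\Big(1-\frac{t^2}k\Big)\cG_k(t)+O\Big(k^{-1-\alpha}+\frac{|t|\,\kappa^\alpha}{k}\Big).
\end{equation}
\end{proposition}

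\begin{proof}
Choose two distinct uniform leads $a,b$. Joining them into an edge gives the ensemble with $k-2$ leads. Resampling their values preserves the ensemble with $k$ leads. Both operations are local changes, so (\ref{cut}) and Proposition~\ref{pdiag} give
\[
\cG_{k-2}-\cG_k=\E\,YJ_{ab}+O(k^{-1-\alpha}).
\]
Here, with $Z$ the $2\times2$ matrix (\ref{Z}) and $\E'$ the average over the new values $\rho'$,
\begin{equation}\label{J}
J_{ab}=e^{-it\arg\det(1+\rho Z)}\Big[e^{it\arg(1+2iZ_{ab}+\det Z)}-\E'e^{it\arg\det(1+\rho'Z)}\Big].
\end{equation}
The arguments are the bounded branches inherited from $F$. Let $J^0_{ab}$ be the value at $W_{ab}=0$, with $r_a,r_b$ held fixed. Put $\Phi(r,r')=\arg(1+rr')$ and $\cE=e^{it\Phi}$. A measure in place of an argument will denote integration. Then
\[
J^0_{ab}=\overline{\cE(r_a,\rho_a)\cE(r_b,\rho_b)}\;K(r_a,r_b),\qquad K(r,r')=\cE(r,r')-\cE(r,\mu)\cE(\mu,r').
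\]
Since $\mu$ lives on the positive axis, $\cE(\mu,\mu)=1$ and $K(r,\mu)=0$.

\emph{Step 1: wild leads.} Pairs of two wild leads contribute $O_\prec(\nu(V)^2)$. If $r_b$ is tame and $r_a$ is arbitrary, then $J_{ab}-J_{ab}^0\prec|W_{ab}|$. Indeed, along the linear interpolation that joins the leads, the ratio of determinants at $W_{ab}=0$ is
\[
\frac{(1+s'\rho_ar_a)(1+s'\rho_br_b)+s^2r_ar_b}{(1+\rho_ar_a)(1+\rho_br_b)},\qquad s'=1-s\in[0,1].
\]
The numerator is $(1+s'\rho_br_b)(1+zr_a)$, with $|\arg z|\le\pi/4$ and $|z|^{\pm1}\prec1$. So the ratio has modulus at least $R^{-C}$. The same is true along the resampling.

For any $r_a$, the average of $J^0_{ab}$ over $b$ is $O(k^{-\alpha})$. To see this, replace $r_b$ by $x_b$, and use Lemma~\ref{ltest}(b) and $K(r_a,\mu)=0$. The lemma applies because $\Phi(r,x)=\frac1{2i}\ln\frac{1+rx}{1+\bar rx}$ is holomorphic and $O(|\theta|)$ on $|\arg x|<\pi/4$.

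Consequently, at a total cost $O(k^{-\alpha}\E\chi\nu(V))=O(k^{-1-\alpha})$, we may restrict $J-J^0$ to tame pairs and replace $r$ by $\hat r$ in $J^0$. Including the terms $a=b$ in $J^0$ costs the same.

\emph{Step 2: the term $J^0$.} Put $\mathsf d=\hat\nu-\mu$ and $\pi_0=|rr'|/(1+|rr'|)$. We have $\cE(r,r')-\cE(r,|r'|)=it\pi_0\theta'+O(\theta'^2+|\theta\theta'|)$. Both parts of Lemma~\ref{ltest} then give
\[
|\cE(r,\mathsf d)|+|K(r,\hat\nu)|\prec\Delta+k^{-\alpha}|\theta| .
\]
The two prefactors in $J^0$ are $1+O(|\theta_a|)$ and $1+O(|\theta_b|)$, and $K=O(|\theta_a|+|\theta_b|)$. So the average of $J^0$ is
\[
K(\hat\nu,\hat\nu)+O_\prec\big(\nu(V)^{1/2}\Delta+k^{-\alpha}\nu(V)\big),\qquad K(\hat\nu,\hat\nu)=\cE(\mathsf d,\mathsf d)-\cE(\mu,\mathsf d)^2 .
\]
Write $\cE=1+it\Phi+\cE_2$. Since $\ln(1+rr')=\ln r+\ln(1/r+r')$, Frullani's integral gives
\[
\Phi(\mathsf d,\mathsf d)=-\im\int\delta\,(\cI\delta)\,\frac{ds}s=O(\|\delta\|\,\|\im\delta\|).
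\]
Taylor's formula gives
\[
\cE_2(r,r')=\cE_2(r,|r'|)+\cE_2(|r|,r')-t^2\pi_0^2\theta\theta'+O\big(|\theta\theta'|(|\theta|+|\theta'|)\big).
\]
Apply Lemma~\ref{ltest}(b) to the first two terms, which are $O(\theta^2)$ and $O(\theta'^2)$, and Lemma~\ref{ltest}(a) to the third. Altogether, the average of $J^0$ is $O_\prec(\Xi^{1/2}\Delta+\Delta^2+k^{-\alpha}\Xi)$. By Proposition~\ref{pdiag}, it contributes $O(k^{-1-\alpha})$.

\emph{Step 3: the term $J-J^0$.} For tame pairs, expand to second order in $W_{ab}$ and $\overline{W}_{ab}$. The remainder is $O(|t|(\Lambda_a\Lambda_b)^C|W_{ab}|^3)$. This bound also holds when $W_{ab}$ is not small, since $J=O(|t|)$. By Cauchy--Schwarz and (\ref{four}), the remainder fits in the error of (\ref{step}).

In the coefficients we replace $r_a,r_b$ by $x_a,x_b$, and then we restore the wild leads. This costs $O_\prec(\nu(V)^{1/2}/k)$. For the quadratic terms it follows from $\sum_b|W_{ab}|^2\le1$. For the linear terms, the change in a coefficient is $\theta_a$ times a smooth function plus $\theta_b$ times another, so we separate variables and use $\|W\|\le1$. The indicator of a wild lead is treated in the same way as $\theta_a$.

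At real fields, (\ref{Z}) gives $Z_{ab}=\tilde u_{ab}$ and $Z_{aa}=x_a+\sigma_b\tilde u_{ab}^2$, up to terms of third order. With $X=1+x_ax_b$, the expansion of (\ref{J}) is
\begin{equation}\label{expand}
\frac{2it\re\tilde u_{ab}}X+it\,\psi\im\tilde u_{ab}^2-t^2\,\frac{|\tilde u_{ab}|^2+\re\tilde u_{ab}^2}{X^2},
\end{equation}
where, with $\sigma_b'=\rho_b'/(1+\rho_b'x_b)$,
\[
\psi=\frac2{X^2}-\frac1{(1+\rho_ax_a)X}+\E'\Big[\frac{\sigma_b(x_b-\rho_a')}{X(1+\rho_a'x_a)}-\frac{\sigma_b'(\rho_a-\rho_a')}{(1+\rho_ax_a)(1+\rho_a'x_a)}\Big].
\]
As a function of $x_a$, each term is a multiple of $1/((1+zx_a)(1+z'x_a))$ with $z,z'>0$. This is the Laplace transform of a convolution of two decaying exponentials, which lies in $\cH$. Thus $\psi$ and $X^{-2}$ are $\cH$-kernels.

Apply (\ref{three}), using $-t$ for the complex conjugate terms. Only the term in $|\tilde u_{ab}|^2$ survives in (\ref{expand}). The average over $b$ carries a factor $1/(k-1)$, so this term gives $-t^2\cG_k/k$ within the stated error.
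\end{proof}

\begin{proof}[Proof of Theorem~\ref{thCM}]
At $k=M$ there are no edges, so $F=0$. The fields $r_a$ are then positive and independent for different vertices, and each $1/r_a-\eta$ has the law of $1/\rho$. Hence $\E\,\Xi\prec1/M$ and $\cG_M(t)=1-o(1)$.

Fix an even $K\ge k_0$ and iterate (\ref{step}). Since $\sum_k\kappa^\alpha/k=O(1)$,
\begin{equation}\label{iter}
\cG_K(t)=\prod_{K<k\le M,\ k\text{ even}}\Big(1-\frac{t^2}k\Big)+O(K^{-\alpha}+|t|)+o(1).
\end{equation}
At $t=0$ this says that $\E(1-\chi)=O(K^{-\alpha})+o(1)$ for $K$ leads. The cutoff can therefore be removed within the same error. For $t=\tau/\sqrt{\ln N}$, the product tends to $e^{-\tau^2/2}$. Joining the last $K$ leads changes $F$ by at most $\pi K$.

Let $N\to\infty$ and then $K\to\infty$. We conclude that $F/\sqrt{\ln N}$ is asymptotically standard normal for the configuration model. By (\ref{phase}) and the choice of $\eta$, we have $\cK_N-N/2=-F/\pi+O(1)$, which gives (\ref{clt}).

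For simple graphs we use \cite[Theorems 2.1 and 3.2]{Janson}. They require $\sum d_v=\Theta(N)$, $\sum d_v^2=O(N)$ and $\max d_v=o(\sqrt N)$, all of which hold here. They state that a number of edge switchings that is bounded in probability turns the configuration model into a simple graph, whose law is within $o(1)$ of uniform in total variation. Each switching changes the signature by $O(1)$.
\end{proof}

\section{Statistical properties of the index}\label{stat}

\subsection{A criterion for the degree distribution}

Condition (\ref{hyp}) holds whenever $q\bar n<1$ and $\varphi''$ is log-concave on $(0,1)$. Indeed, $\ln Q'$ is then concave and increasing, and $1-Q(1-a)$ is concave. So $\Gamma'(a)=Q'(1-Q(1-a))Q'(1-a)$ is log-concave. It is smaller than one at both ends, and $\Gamma$ fixes $0$ and $1$. Hence $\Gamma(a)-a$ is first negative and then positive, and (\ref{Hprime}) gives $H<0$ on $(0,1)$.

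This covers constant degrees $d\ge3$. It also covers the Poisson law of any parameter $z>0$ conditioned to be at least two. For that law $\varphi''(x)$ is proportional to $e^{zx}$, and
\begin{equation}\label{pois}
q\bar n=\Big(\frac{z/2}{\sinh(z/2)}\Big)^2<1 .
\end{equation}

\subsection{Erd\H{o}s--R\'enyi random graphs}

Karp--Sipser leaf removal \cite{KS} repeatedly deletes a vertex of degree one together with its neighbor. The non-isolated vertices left at the end form the \emph{core}. We use the following known facts about the core of $G(N,c/N)$, see \cite{AFP,GKSS}.

For $c>e$, the fraction of vertices in the core converges in probability to a positive constant. Its empirical degree law converges in probability to a Poisson law of positive parameter, conditioned to be at least two. Given its vertex set and number of edges, the core is uniform among simple graphs of minimum degree at least two.

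For $c<e$, with probability tending to one, the core is a union of disjoint cycles, whose total length is bounded in probability. The numbers of cycles of lengths $\ell\ge3$ converge jointly to independent Poisson variables with means $z^\ell/(2\ell)$, where $ze^z=c$.

\begin{proof}[Proof of Theorem~\ref{thER}]
The row and column of a leaf can be used to clear those of its neighbor. Thus $A$ is congruent to the direct sum of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and the adjacency matrix of the remaining graph. By Sylvester's law, $\sg A$ is the signature of the core.

Let $c>e$. Given its degrees, the core is a uniform simple graph. Its degrees are bounded by those of the original graph, whose empirical moments converge in probability. Along a further subsequence of any subsequence, the assumptions of Theorem~\ref{thCM} therefore hold almost surely, by (\ref{pois}). The logarithm of the size of the core is $\ln N+O(1)$. Applying the theorem conditionally proves (a).

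Let $c<e$. The cycle of length $\ell$ has eigenvalues $2\cos(2\pi j/\ell)$. Its signature is $1$ for $\ell\equiv1\pmod4$, $-1$ for $\ell\equiv3\pmod4$, and $0$ for even $\ell$. This proves (b).
\end{proof}

\section{Final remarks}

We have shown that the index at zero energy obeys the GOE law for ER graphs with $c>e$, and for the degree sequences of Theorem~\ref{thCM}. The distribution $\mu$ of the cavity fields depends on the model, but it drops out of the result. The same average $\mu(w)$ measures the absorption by a lead and the response of the phase to a new edge, and the two cancel in the last relation of (\ref{three}).

The treatment of zero modes matters. The number of strictly negative eigenvalues is $(\operatorname{rank}A-\sg A)/2$, so it also carries the fluctuations of the rank, which has its own central limit theorem \cite{GKSS}.

Our theorems give convergence in distribution. They imply $\liminf\operatorname{Var}\cK_N/\ln N\ge1/\pi^2$, but we have not proved the matching upper bound for the variance, which would require control of rare events. The finite-size fit in \cite{MS} at $c=3$ gave the larger slope $0.47(6)$. Our estimates are not uniform as $c$ decreases to $e$, and we make no claim about the sizes simulated there.

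The critical point $c=e$ remains open. As it is approached from above, the product (\ref{pois}) tends to one, and the proofs of Lemmas~\ref{lmu} and~\ref{lstab} break down. Continuous edge weights and scale-free degrees, both considered in \cite{MS}, are also outside our assumptions.

\end{document}
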